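# Adversarial Collaborative Filtering at Every Epoch: A Distribution-Free Comparison with a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Collaborative Filtering (ACF) trains a recommender against perturbations of its own embeddings. Zhang et al. (NeurIPS 2024) argued, using approximations in a Gaussian single-item model, that one epoch of ACF yields a smaller recommendation error than one epoch of standard Collaborative Filtering (CF). For the same training rule, we prove a comparison that holds at all epochs simultaneously, for arbitrary embeddings and fake users, without approximations. Let $\eta$ be the learning rate, $\lambda$ the adversarial weight, $\epsilon$ the perturbation magnitude, and $a$ the norm of the mean signed user embedding after pre-training. Under explicit conditions on the learning rate, the number of users and the user's norm, ACF predicts correctly whenever CF does. This remains true when the learning rate of CF is raised almost to
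$$\eta_*=\eta\sqrt{(1+\lambda)(1+\lambda-\lambda\epsilon/a)}.$$
This rate is optimal, so the sharp range for a guarantee at all epochs is $\epsilon<\frac{2+\lambda}{1+\lambda}a$. On clean or poisoned Gaussian data, the error improves by a factor doubly exponential in the number of epochs, up to an additive term exponentially small in the number of users. We also give personalized magnitudes for which the comparison needs neither side conditions nor an additive term.

## 1 Introduction

Collaborative Filtering (CF) learns from ratings that anyone can submit, so an attacker can influence it by registering fake users. One family of defenses tries to detect these users. Another, Adversarial Collaborative Filtering (ACF), perturbs the embeddings during training [2]. In experiments, ACF often improves accuracy on clean data as well.

The closest theoretical account is due to Zhang et al. [1]. Their main result (Theorems 1 and 2 there) states that, after common pre-training, one ACF epoch gives a smaller error than one CF epoch on clean and on poisoned data. It assumes Gaussian embeddings with a strong signal, and its proof replaces random norms by expectations. Their bounds for later epochs compare ACF only with itself. We know of no subsequent strengthening. This leaves two questions:

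i. *Does ACF stay ahead of CF throughout training, and by how much?*

ii. *How large can the perturbation be?*

From the second adversarial epoch on, the item embedding can rotate, so training is no longer a scalar recursion. We bound the growth of the embeddings from below by a positive linear system, and use that growth to bound the total rotation over infinite time. Our contributions are as follows.

- We extend the comparison to **all epochs, arbitrary data, adaptive attackers and personalized magnitudes** (Theorem 1), and quantify the gain on Gaussian data (Theorem 2).
- We prove that the learning rate $\eta_*$ and the magnitude threshold are **optimal** (Theorem 3). We also show that the magnitude range stated in [1] must be corrected, even for one epoch (Proposition 2).
- We give magnitudes under which the **strict** inequality sought in [1] holds at every epoch, for every signal strength and every fixed attack (Theorem 4).

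## 2 Preliminary

**Collaborative Filtering.** We use the single-item model of [1]. There are $N=n+n'$ users, of whom $n\ge2$ are genuine and $n'\ge0$ are fake. User $i$ has a rating $r_i\in\{\pm1\}$ and an embedding $u_i\in\mathbb R^d$. Write $x_i=r_iu_i$. A subscript $(t)$ denotes the epoch. The item embedding starts at $v_{(0)}=\frac1N\sum_i x_{i,(0)}$, and the loss is $\mathcal L=-\sum_i r_i\langle u_i,v\rangle$. An epoch with learning rate $\xi>0$ is the simultaneous update
$$x_i\leftarrow x_i+\xi v,\qquad v\leftarrow v+\xi\sum_i x_i. \tag{1}$$

**Adversarial Collaborative Filtering.** Put $\hat y=y/\|y\|$, with $\hat0=0$. ACF adds $-\lambda\sum_i r_i\langle u_i+\Delta_{u,i},v+\Delta_{v,i}\rangle$ to the loss, where $\lambda>0$. As in the analysis and algorithm of [1], the perturbations follow the gradient and are held fixed during the step:
$$\Delta_{v,i}=-\epsilon_i\hat x_i,\qquad \Delta_{u,i}=-\epsilon_i'r_i\hat v.$$
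With learning rate $\eta$ and $h=(1+\lambda)\eta$, an epoch is
$$x_i\leftarrow x_i+hv-\eta\lambda\epsilon_i\hat x_i,\qquad v\leftarrow v+h\sum_i x_i-\eta\lambda\Big(\sum_i\epsilon_i'\Big)\hat v. \tag{2}$$
The theorems of [1] use a *uniform* magnitude $\epsilon_i=\epsilon_i'=\epsilon$. We allow nonnegative magnitudes that depend on the user, the epoch and the data. This includes the PamaCF rule of [1].

All runs share $t\ge0$ pre-training epochs of (1) at rate $\eta$. The run called ACF then uses (2) for $k$ epochs, and the run called CF$(\xi)$ uses (1) for $k$ epochs. Appendix A discusses related work.

## 3 Theoretical Understanding of ACF across Epochs

**Definition 1 (Gaussian Recommender System [1]).** The genuine vectors $x_{i,(0)}$ are independent samples from $\mathcal N(\bar u,\sigma^2I)$, with $\sigma>0$, independent of the ratings. The system is *clean* if $n'=0$. It is *$\alpha$-poisoned* if each initial fake embedding has $\ell_\infty$ norm at most $\alpha$. An attack is *fixed* if the fake users do not depend on the sample.

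**Definition 2 (Recommendation Error).** A run *errs* on user $i$ if $\langle x_i,v\rangle\le0$. For random data, $\mathrm{Err}^{\rm adv}_k$ and $\mathrm{Err}^{\xi}_k$ are the probabilities that ACF and CF$(\xi)$ err on a given genuine user at epoch $t+k$. We append $(u,r)$ when conditioning on that user's initial embedding and rating.

Assume $v_{(0)}\ne0$. Put $\ell=\|v_{(0)}\|$ and $e=v_{(0)}/\ell$, and let $y^\perp$ be the component of $y$ orthogonal to $e$. Define
$$J=\begin{pmatrix}0&1\\N&0\end{pmatrix},\qquad \begin{pmatrix}A\\B\end{pmatrix}=(I+\eta J)^t\begin{pmatrix}1\\1\end{pmatrix},\qquad a=A\ell,\quad b=B\ell,$$
$$D_k(\xi)=\sum_{j=1}^k\binom kj\xi^jG_j,\qquad G_1=B,\quad G_2=NA,\quad G_{j+2}=NG_j.$$
The following fact is a closed form of [1, Proposition 1].

**Fact 1.** *We have $1\le A\le B$ and $B\ge1+\eta Nt$. After pre-training, the mean of the $x_i$ is $ae$, the item embedding is $be$, and $x_{i,(t)}=x_{i,(0)}+(A-1)v_{(0)}$. With $p_i=\langle x_{i,(t)},e\rangle$, CF$(\xi)$ errs on user $i$ at epoch $t+k$ if and only if $p_i+\ell D_k(\xi)\le0$.*

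### 3.1 Does ACF Stay Ahead of CF?

For $\rho\in(0,1)$, put $L=\rho/(1-\rho)$ and
$$\eta_*=h\sqrt{1-\rho},\qquad K=\prod_{j\ge1}\Big(1+\frac{2(L-j)_+}{j+1}\Big),\qquad \tau=2\rho K\Big(h+\frac{2}{\sqrt{(1-\rho)N}}\Big).$$
The constant $K$ depends only on $\rho$. It equals $1$ for $\rho\le\frac12$ and is at most $5$ for $\rho\le\frac34$.

**Theorem 1.** *Consider arbitrary genuine and fake users with $v_{(0)}\neq0$, and let $\rho,\delta\in(0,1)$. Suppose that*

- **(H1)** *all magnitudes are at most $\rho\frac{1+\lambda}{\lambda}a$;*
- **(H2)** $\tau^2\le\frac14\min\{\delta,1-\rho\}$;
- **(H3)** *user $i$ satisfies $8\rho K\|u_{i,(0)}^\perp\|\le\delta b$.*

*Then, for every $k\ge1$ and every $\xi\le(1-\delta)\eta_*$, if ACF errs on user $i$ at epoch $t+k$, so does CF$(\xi)$.*

The proof is in Appendix B.1. For a uniform magnitude, take $\rho=\frac{\lambda\epsilon}{(1+\lambda)a}$. Then
$$\eta_*>\eta\iff \epsilon<\frac{2+\lambda}{1+\lambda}\,a. \tag{3}$$
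For fixed $\rho$ and $\delta$, (H2) asks for a small learning rate and many users. Condition (H3) weakens with pre-training, since $b\ge(1+\eta Nt)\ell$. Neither condition involves $k$.

For example, let $\lambda=1$, $\eta\le0.05$ and $N\ge600$, and let all magnitudes be at most $a$. Taking $\rho=\frac12$ and $\delta=\frac15$ shows that ACF is never worse than CF$(1.13\eta)$ on any user with $\|u^\perp_{i,(0)}\|\le b/20$.

The theorem is deterministic, so the attacker may see all the data. Under (H2), for any distribution, any attacker and $\xi\le(1-\delta)\eta_*$,
$$\mathrm{Err}^{\rm adv}_k(u,r)\le \mathrm{Err}^{\xi}_k(u,r)+\mathbb P\big[\ell=0,\text{ or (H1) or (H3) fails}\mid u,r\big]. \tag{4}$$
For a given user and a given bound on the magnitudes, (H1) and (H3) follow from a lower bound on $\ell$. Let $\Phi$ be the standard normal distribution function and let $\omega>0$. In an $\alpha$-poisoned Gaussian system, projecting the other genuine users onto $\bar u$ gives
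$$N\ell\ge(n-1)(\|\bar u\|-\omega)-\|u\|-n'\alpha\sqrt d$$
except with conditional probability $\Phi(-\omega\sqrt{n-1}/\sigma)$.

Averaging over the user gives a multiplicative gain.

**Theorem 2.** *Consider an $\alpha$-poisoned Gaussian system with a fixed attack and $0\le n'\le n$. Let $\beta=n'\alpha\sqrt d/n$, and choose $\omega>0$ with $\nu=\frac nN(\|\bar u\|-\beta-\omega)>0$. Suppose that all magnitudes are at most $\rho\frac{1+\lambda}{\lambda}A\nu$, that (H2) holds, and that*
$$8\rho K(\sigma\sqrt d+\beta)\le\delta B\nu.$$
*If $\xi=(1-\delta)\eta_*>\eta$, then for every $k\ge1$,*
$$\mathrm{Err}^{\rm adv}_k\le\exp\Big(-\frac{\nu^2}{2\sigma^2}\big(D_k(\xi)^2-D_k(\eta)^2\big)\Big)\,\mathrm{Err}^{\eta}_k+\Phi\Big(-\frac{\omega\sqrt n}{\sigma}\Big).$$

The proof is in Appendix B.1. Since $D_k(\xi)$ grows like $(1+\xi\sqrt N)^k$, the first factor is doubly exponentially small in $k$. The assumption $\|\bar u\|\gg\sigma$ of [1] is not needed.

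### 3.2 How Large Can the Perturbation Be?

To prove sharpness, we compute both errors in a large system. Let
$$E_k(\theta)=\tfrac12\big[(1+\theta)^k+(1-\theta)^k\big],\qquad O_k(\theta)=\tfrac12\big[(1+\theta)^k-(1-\theta)^k\big].$$

**Theorem 3.** *Consider a clean Gaussian system. Fix $d$, $\bar u\ne0$, $\sigma$, $\lambda$, integers $t,k\ge1$, numbers $\theta,\zeta>0$, and $\rho\in(0,1)$. Put $\eta=\theta/\sqrt n$, $\xi=\zeta/\sqrt n$ and*
$$\theta'=(1+\lambda)\theta,\qquad a_\infty=\|\bar u\|E_t(\theta),\qquad b_\infty=\|\bar u\|O_t(\theta).$$
*Use the uniform magnitude $\rho\frac{1+\lambda}\lambda a$ or $\rho\frac{1+\lambda}\lambda a_\infty$. As $n\to\infty$,*
$$\mathrm{Err}^{\rm adv}_k\to\Phi\Big(-\frac{a_\infty[\rho+(1-\rho)E_k(\theta')]+b_\infty O_k(\theta')}{\sigma}\Big),$$
$$\mathrm{Err}^{\xi}_k\to\Phi\Big(-\frac{a_\infty E_k(\zeta)+b_\infty O_k(\zeta)}{\sigma}\Big).$$
*Moreover, for every $\kappa>\sqrt{1-\rho}$ there are $k$ and $\theta$ such that $\mathrm{Err}^{\rm adv}_k>\mathrm{Err}^{\kappa h}_k$ for all large $n$.*

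The proofs for this subsection are in Appendix B.2. In this limit, (H2) and (H3) hold with probability tending to one for every $\delta$. Hence $\eta_*$ in Theorem 1 cannot be multiplied by any constant larger than one. Taking $\kappa=1/(1+\lambda)$ shows that the threshold (3) is optimal, even on clean Gaussian data.

The formulas also identify the source of the gain. For $k\ge2$, the limiting ACF error increases with $\rho$ and exceeds that of CF$(h)$. In this regime, uniform ACF wins through the factor $1+\lambda$ in its step, and the perturbation gives part of that gain back.

We next compare our hypotheses with the range $\epsilon<\min\{\|u_{(t)}\|,\|\bar u\|\}/(\eta\lambda)$ stated in [1]. For one epoch, the calculation in [1] gives the following exact boundary once the sign of the item embedding is tracked.

**Proposition 1.** *Let $k=1$, and let the magnitude be uniform with $\eta\lambda\epsilon<\|u_{i,(t)}\|$.*

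1. *If $\eta\lambda\epsilon<ha+b/N$ and ACF errs on user $i$, so does CF$(\xi)$ for every $\xi\le h$.*
2. *If $\eta\lambda\epsilon>ha+b/N$ and $p_i\ge0$, then ACF errs on user $i$ and no CF$(\xi)$ does.*

**Proposition 2.** *In a clean Gaussian system, let $t=k=1$ and condition on $ru=\bar u\ne0$. Fix all parameters except $n$, with a uniform magnitude $0<\epsilon<\|\bar u\|/(\eta\lambda)$. As $n\to\infty$,*
$$\mathrm{Err}_1^{\rm adv}(u,r)\ge e^{-O(n)},\qquad \mathrm{Err}_1^{\eta}(u,r)=o\big(\mathrm{Err}_1^{\rm adv}(u,r)\big).$$
*If also $\lambda\epsilon>[1+(1+\lambda)(1+\eta)]\|\bar u\|$, then the ACF error tends to $1$ and the CF error tends to $0$.*

The last case occurs for $\eta=0.01$, $\lambda=1$ and $\epsilon=4\|\bar u\|$, however small $\sigma$ is. So Theorem 1 of [1] does not hold throughout its stated range. Proposition 2 also shows that an additive term in (4) is unavoidable for a fixed magnitude.

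**Some condition like (H3) is necessary.** Take $t=0$ and $d=2$. Place one third of the $x_i$ at $(0,2R)$ and the others at $(\frac32,-R)$, so that $v_{(0)}=(1,0)$. Use a uniform magnitude with $c=\lambda\epsilon/(1+\lambda)\in(0,1)$, and let $R\to\infty$. By (2), all increments in the first two epochs stay bounded, and the second coordinate of $v_{(2)}$ tends to $h^2Nc/3>0$. For large $R$, ACF therefore errs on the second group, on which CF never errs. The item embedding rotates here, so we cannot use the collinearity asserted in [1, Proposition 2].

## 4 Methodology

Our analysis isolates two costs of uniform magnitudes. Users shrink by different factors, which rotates the item embedding. The item also receives $N$ perturbation terms, which slows its growth. Zhang et al. [1] proposed letting the magnitude increase with the user's norm. The following version of their idea controls both costs. Fix $\gamma\in(0,1)$ and, at each epoch, choose
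$$\epsilon_i=\frac{\gamma\|u_i\|}{\eta\lambda},\qquad 0\le\epsilon_i'\le\frac{\gamma\|v\|}{\eta\lambda N}. \tag{5}$$

**Theorem 4.** *Use (5), with any $\eta,\lambda>0$, $t\ge0$ and $k\ge1$.*

1. *For all data with $v_{(0)}\ne0$ and every $\xi\le h/(1-\gamma)$, if ACF errs on a user at epoch $t+k$, so does CF$(\xi)$.*
2. *In every Gaussian system with any fixed attack, for every $u\ne0$ and $\xi<h/(1-\gamma)$,*
$$\mathrm{Err}^{\rm adv}_k(u,r)<\mathrm{Err}^{\xi}_k(u,r).$$

The proof is in Appendix B.3. The theorem includes $\xi=h$, so this rule beats CF even after the factor $1+\lambda$ is accounted for.

## 5 Conclusion

Under explicit conditions, the advantage of ACF in the model of [1] lasts for the whole of training and requires no distributional assumption. It is measured by the optimal rate $\eta_*$, which exceeds $\eta$ exactly when $\epsilon<\frac{2+\lambda}{1+\lambda}a$. Magnitudes matched to the embedding scales remove the side conditions.

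**Limitations.** Like Theorems 1–4 of [1], our results concern one item, a linear loss and ratings seen in training. They describe faster fitting, and do not establish better generalization in multi-item systems. The constants in (H2) and (H3) are not optimized. Optimality refers to a guarantee uniform over systems, and a particular system may tolerate larger magnitudes. We have not tested (5) experimentally.

## Appendix A. Related Work

**Robust recommender systems.** Adversarial training of recommender embeddings was introduced in [2]. The Gaussian model of [1] builds on [3, 4]. We take the model, the update rule and the one-epoch calculation from [1]. Anelli et al. [5] study how adversarial training enlarges gradient magnitudes and amplifies popularity bias. Chen et al. [6] relate it to sharpness-aware minimization. PORE [7] certifies robustness to poisoning by a different, ensemble-based method.

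**Scale and learning rate.** Perturbations adapted to the parameter scale appear in ASAM [8] and PamaCF [1]. It is well known that shrinking the parameters can act as a larger learning rate. The rescaling in the proof of Theorem 4 follows this idea, as developed by Li and Arora [9].

## Appendix B. Proofs

An unparenthesized time index $k$ refers to epoch $t+k$ of ACF. Let $m_k=\frac1N\sum_i x_{i,k}$, $\mu_k=\langle m_k,e\rangle$ and $w_k=\langle v_k,e\rangle$. Pairs are column vectors, and inequalities between pairs are coordinatewise.

### B.1 Proofs for Section 3.1

#### B.1.1 Proof of Fact 1

Under (1), the user mean and the item embedding remain positive multiples of $e$. Their pair of coefficients is multiplied by $I+\xi J$ at each epoch. Every user has the same increment as the mean. Since $J^2=NI$, the binomial theorem shows that the total increment after pre-training has length
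$$\xi\sum_{j<k}\big[(I+\xi J)^j(a,b)\big]_2=\big[((I+\xi J)^k-I)(a,b)\big]_1=\ell D_k(\xi). \tag{6}$$
This gives the error criterion.

Nonnegativity of $J$ gives $A\ge1$ and $B\ge1+\eta Nt$. The pair $(B-A,NA-B)$ equals $(0,N-1)$ at $t=0$ and is multiplied by $I+\eta J$ at each pre-training epoch. Hence $B\ge A$. ∎

#### B.1.2 Proof of Theorem 1

The three lemmas below assume only (H1) and (H2). Put $c=\rho a$. By (H1), every $\eta\lambda\epsilon_i$ and $\eta\lambda\epsilon_i'$ is at most $hc$. Thus
$$m_{k+1}=m_k+hv_k-hg_k,\qquad v_{k+1}=v_k+hNm_k-hNc_k\hat v_k, \tag{7}$$
where $\|g_k\|\le c$, $0\le c_k\le c$, $m_0=ae$ and $v_0=be$.

Define
$$s_k=khb+(1-\rho)\ell\sum_{j=2}^k\binom kjh^jG_j.$$
Because $(1-\rho)^{j/2}\le1-\rho$ for $j\ge2$,
$$s_k\ge\max\Big\{khb,\ (1-\rho)\binom k2h^2Na,\ \ell D_k(\eta_*)\Big\}. \tag{8}$$

**Lemma 1 (Growth).** *For all $k\ge0$,*
$$\mu_k\ge a+(1-\rho)\binom k2h^2Na,\qquad w_k\ge b+(1-\rho)khNa,\qquad h\sum_{j<k}w_j\ge s_k.$$

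*Proof.* Projecting (7) onto $e$ gives
$$(\mu_{k+1}-c,\ w_{k+1}-c)\ge(I+hJ)(\mu_k-c,\ w_k-c).$$
The matrices $I+hJ$ and $(I+hJ)^k-I$ have nonnegative entries. Also $(a-c,b-c)\ge(1-\rho)(a,b)$, since $a\le b$. Therefore
$$\begin{aligned}(\mu_k,w_k)&\ge(a,b)+\big((I+hJ)^k-I\big)(a-c,b-c)\\&\ge\rho(a,b)+(1-\rho)(I+hJ)^k(a,b).\end{aligned}$$
Discarding terms of the binomial expansion gives the first two claims. Summing the second coordinate and using (6) gives $h\sum_{j<k}w_j\ge\rho khb+(1-\rho)\ell D_k(h)=s_k$. ∎

**Lemma 2 (Rotation).** *For $k\ge1$, let $T_k=\min\{2\rho Kh(k-1),\tau\}$. Then $\|v_j^\perp\|\le T_kw_j$ for all $0\le j\le k$.*

*Proof.* Let $Z_k=\sum_{j=1}^k\sqrt2\,hc/\mu_j$. By Lemma 1, $\mu_j\ge a(1+q(j-1)^2)$, where $q=(1-\rho)h^2N/2$. Hence $Z_k\le\sqrt2\rho hk$, and
$$Z_k\le\sqrt2\rho h\Big(1+\int_0^\infty\frac{dy}{1+qy^2}\Big)=\sqrt2\rho h+\frac{\pi\rho}{\sqrt{(1-\rho)N}}.$$
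It follows that $KZ_k\le T_{k+1}\le\frac12$.

Put $\varphi_0=1$ and $\varphi_j=1+2(L-j)_+/(j+1)$ for $j\ge1$. Let $P_k=\prod_{j<k}\varphi_j\le K$ and $M_k=P_kZ_k$. We prove by induction that
$$\|m_k^\perp\|\le M_k\mu_k,\qquad \|v_k^\perp\|\le M_kw_k.$$
All four quantities vanish at $k=0$. Assume the bounds at $k$.

For the mean, (7) and $M_k\le1$ give
$$\begin{aligned}\|m_{k+1}^\perp\|&\le M_k(\mu_k+hw_k)+h\|g_k^\perp\|\\&=M_k\mu_{k+1}+h\big(M_k\langle g_k,e\rangle+\|g_k^\perp\|\big)\\&\le M_k\mu_{k+1}+\sqrt2hc\ \le\ M_{k+1}\mu_{k+1}.\end{aligned}$$

For the item, write $v_{k+1}=\chi v_k+hNm_k$, where $\chi=1-hNc_k/\|v_k\|$. If $\chi\ge0$, then $\|v_{k+1}^\perp\|\le M_kw_{k+1}$. If $\chi<0$, then
$$\|v_{k+1}^\perp\|\le M_k(|\chi|w_k+hN\mu_k)=M_k(w_{k+1}+2|\chi|w_k).$$
In this case, Lemma 1 gives
$$|\chi|w_k\le hNc-w_k\le(1-\rho)hNa(L-k),\qquad w_{k+1}\ge(1-\rho)hNa(k+1).$$
In both cases, using $M_0=0$ when $k=0$, we obtain
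$$\|v_{k+1}^\perp\|\le\varphi_kM_kw_{k+1}=P_{k+1}Z_kw_{k+1}.$$
This closes the induction. It also gives $\|v_{k+1}^\perp\|\le T_{k+1}w_{k+1}$. The lemma follows because $T_k$ is nondecreasing. ∎

**Lemma 3 (Errors).** *If ACF errs on user $i$ at epoch $t+k$, where $k\ge1$, then*
$$p_i+(1-T_k^2)s_k\le T_k\|u_{i,(0)}^\perp\|.$$

*Proof.* Write $T=T_k$, $f=v_k/w_k$ and $q_j=\langle x_{i,j},f\rangle$. By Lemma 2, $f=e+f^\perp$ with $\|f^\perp\|\le T$, and $\langle v_j,f\rangle\ge(1-T^2)w_j$ for $j\le k$. By (2),
$$q_{j+1}=q_j+h\langle v_j,f\rangle-\eta\lambda\epsilon_{i,j}\langle\hat x_{i,j},f\rangle. \tag{9}$$
For $j<k$, the bounds $w_j\ge a$ and $\|f\|\le1+T^2/2$, together with (H2), give
$$q_{j+1}-q_j\ge ha\big(1-\rho-\tfrac32T^2\big)>0.$$

An error means $q_k\le0$, so $q_j\le0$ for all $j\le k$. Consequently $\langle\hat x_{i,j},f\rangle\le0$, and the perturbation contributes nonnegatively to (9) at every step. Summing (9) and applying Lemma 1 yields $0\ge q_0+(1-T^2)s_k$. Pre-training does not change $x_i^\perp$, so $q_0\ge p_i-T\|u_{i,(0)}^\perp\|$. ∎

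*Proof of Theorem 1.* By (H3) and (8),
$$T_k\|u_{i,(0)}^\perp\|\le\delta khb/4\le\delta s_k/4.$$
By (H2), $T_k^2\le\delta/4$. If ACF errs, Lemma 3 therefore gives $p_i+(1-\delta/2)s_k\le0$.

The polynomial $D_k$ has nonnegative coefficients and no constant term. Hence, for $\xi\le(1-\delta)\eta_*$,
$$\ell D_k(\xi)\le(1-\delta)\ell D_k(\eta_*)\le(1-\delta)s_k. \tag{10}$$
So $p_i+\ell D_k(\xi)\le0$, and CF$(\xi)$ errs by Fact 1. ∎

#### B.1.3 Proof of Theorem 2

We use one external result.

**Fact 2.** *If $z\sim\mathcal N(0,\sigma_0^2I)$ and $\psi$ is convex and $\Lambda$-Lipschitz, then for $X>0$,*
$$\mathbb P[\psi(z)\ge\mathbb E\psi(z)+X]\le\Phi\big(-X/(\Lambda\sigma_0)\big).$$

Gaussian isoperimetry [10] gives this bound with the median in place of the mean. For convex $\psi$, the median is at most the mean [11].

**Conditioning.** Let $\bar x$ be the mean of the genuine $x_{i,(0)}$, and let $F$ be the sum of the fake ones. Then $Nv_{(0)}=n\bar x+F$ and $\|F\|\le n\beta$. By projection onto $\bar u$, the event $\mathcal E=\{\|\bar x\|\ge\|\bar u\|-\omega\}$ fails with probability at most $\Phi(-\omega\sqrt n/\sigma)$.

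Condition on a value of $\bar x$ in $\mathcal E$. This fixes $e$, $\ell$, $a$, $b$ and $s=s_k$. We have $\ell\ge\nu$, so (H1) holds. Since $n\bar x^\perp=-F^\perp$, we have $\|\bar x^\perp\|\le\beta$. Since $\|\bar x\|>\beta$ and $N\le2n$, we have $0\le\langle\bar x,e\rangle\le2\ell+\beta$. Thus
$$y:=\langle\bar x,e\rangle+(A-1)\ell\in[0,\,2a+\beta].$$

For a genuine user $i$, the residual $z=x_{i,(0)}-\bar x$ is independent of $\bar x$. Its law is $\mathcal N(0,\sigma_0^2I)$, where $\sigma_0^2=\sigma^2(1-1/n)$. As $p_i=y+\langle z,e\rangle$, the conditional error of CF$(\eta)$ is exactly
$$\Phi\big(-(y+\ell D_k(\eta))/\sigma_0\big). \tag{11}$$

**The ACF error.** Put $T=T_k$ and $R=\sigma\sqrt d+\beta$. The hypotheses and (8) give $T^2\le\delta/4$ and $TR\le\delta s/4$. The function $\psi(z)=-\langle z,e\rangle+T\|z^\perp\|$ is convex and $\sqrt{1+T^2}$-Lipschitz, and its mean is at most $T\sigma\sqrt d$. By Lemma 3, an ACF error implies
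$$\psi(z)-\mathbb E\psi(z)\ge X:=y+(1-T^2)s-TR>0.$$

Next, $(k-1)^2\le2\binom k2$ and (8) give
$$T^2a\le8\rho^2K^2h^2\binom k2a\le\frac{8\rho^2K^2}{(1-\rho)N}\,s\le\frac{\tau^2s}2\le\frac{\delta s}8.$$
Hence $T^2y/2\le T^2a+TR/2\le\delta s/4$. Using $X\le y+s$ and (10),
$$\frac X{\sqrt{1+T^2}}\ge X-\frac{T^2(y+s)}2\ge y+\Big(1-\frac{7\delta}8\Big)s\ge y+\ell D_k(\xi).$$
By Fact 2, the conditional ACF error is at most
$$\Phi\big(-(y+\ell D_k(\xi))/\sigma_0\big). \tag{12}$$

**Comparison.** For $Y'\ge Y\ge0$, shifting the variable in the Gaussian tail integral gives $\Phi(-Y')\le e^{-(Y'^2-Y^2)/2}\Phi(-Y)$. Apply this to (11) and (12). Since $y\ge0$, $\ell\ge\nu$ and $\sigma_0\le\sigma$,
$$Y'^2-Y^2\ge\frac{\nu^2}{\sigma^2}\big(D_k(\xi)^2-D_k(\eta)^2\big).$$
Integrating over $\mathcal E$ and adding $\mathbb P[\mathcal E^c]$ completes the proof. ∎

### B.2 Proofs for Section 3.2

#### B.2.1 Proof of Theorem 3

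Put $W=v/\sqrt n$ and $e_\infty=\bar u/\|\bar u\|$. A pre-training epoch maps $(m,W)$ to $(m+\theta W,W+\theta m)$. The initial pair tends in probability to $(\bar u,0)$. So the pair after pre-training tends to $(a_\infty e_\infty,b_\infty e_\infty)$, and $b_\infty>0$ because $t\ge1$.

Let $c=\lambda\epsilon/(1+\lambda)$, which tends in probability to $\rho a_\infty$. An ACF epoch is
$$m\leftarrow m+\theta'W-hg,\qquad W\leftarrow W+\theta'(m-c\hat W),$$
where $\|hg\|\le hc\to0$. The limiting map is continuous wherever $W\ne0$. On pairs $(\mu e_\infty,we_\infty)$ with $w>0$, it multiplies $(\mu-\rho a_\infty,w)$ by the matrix
$$\begin{pmatrix}1&\theta'\\\theta'&1\end{pmatrix}.$$
Both coordinates start positive and therefore stay positive. By induction and the continuous mapping theorem, $\hat v_k\to e_\infty$ and $m_k\to\mu^{\rm adv}e_\infty$ in probability, where
$$\mu^{\rm adv}=\rho a_\infty+(1-\rho)a_\infty E_k(\theta')+b_\infty O_k(\theta').$$

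The residual $x_i-m$ is unchanged by pre-training and moves by at most $2hc$ per ACF epoch. It therefore converges in law to $\mathcal N(0,\sigma^2I)$. Hence $\langle x_{i,k},\hat v_k\rangle$ converges in law to $\mathcal N(\mu^{\rm adv},\sigma^2)$, which proves the first limit. The same argument with $c=0$ and $\zeta$ in place of $\theta'$ proves the second, with $\mu^{\rm CF}=a_\infty E_k(\zeta)+b_\infty O_k(\zeta)$.

Now take $\zeta=\kappa\theta'$. For fixed $t$ and $k$, as $\theta\to0$,
$$\mu^{\rm adv}-\mu^{\rm CF}=\|\bar u\|\theta^2\Big[(1+\lambda)^2(1-\rho-\kappa^2)\binom k2+(1+\lambda)(1-\kappa)tk\Big]+O(\theta^4).$$
If $\kappa^2>1-\rho$, the bracket is negative for large $k$. Fix such a $k$, and then take $\theta$ small. This gives $\mu^{\rm adv}<\mu^{\rm CF}$, so the limiting ACF error is strictly larger. ∎

#### B.2.2 Proof of Proposition 1

By (2),
$$v_1=(b+hNa-N\eta\lambda\epsilon)e,\qquad \langle x_{i,1},e\rangle=\Big(1-\frac{\eta\lambda\epsilon}{\|u_{i,(t)}\|}\Big)p_i+hb.$$
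The factor multiplying $p_i$ lies in $(0,1]$.

In the first case, $v_1$ is a positive multiple of $e$. An ACF error forces $p_i<0$ and then $p_i+hb\le0$, so CF$(\xi)$ errs for $\xi\le h$.

In the second case, $v_1$ is a negative multiple of $e$ while $\langle x_{i,1},e\rangle>0$, so ACF errs. CF does not, since $p_i+\xi b>0$. ∎

#### B.2.3 Proof of Proposition 2

Conditionally on $ru=\bar u$, we have $v_{(0)}\sim\mathcal N(\bar u,\frac{n-1}{n^2}\sigma^2I)$. If $\langle v_{(0)},\bar u\rangle>0$, then $p_i>0$ and CF is correct. Thus
$$\mathrm{Err}^\eta_1(u,r)\le\exp\big(-n\|\bar u\|^2/(2\sigma^2)\big).$$

Let $\ell_\infty=\lambda\epsilon/[1+(1+\lambda)(1+\eta)]$, and consider the open set
$$\mathcal O=\{v:\langle v,\bar u\rangle>0,\ \|v\|<\ell_\infty\}.$$
For $v_{(0)}\in\mathcal O$, we have $\|u_{i,(1)}\|=\|\bar u+\eta v_{(0)}\|>\|\bar u\|>\eta\lambda\epsilon$. Also $ha+b/n=\ell\,[h(1+\eta)+\eta+1/n]$. By Proposition 1, once $n$ is large, ACF errs for all $v_{(0)}$ in any given closed ball contained in $\mathcal O$.

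The set $\mathcal O$ contains all small positive multiples of $\bar u$. It therefore contains a closed ball of positive radius whose points all lie within some distance $R_0<\|\bar u\|$ of $\bar u$. This ball has probability at least $\exp(-nR_0^2/(2\sigma^2)-O(1))$, which proves the first two claims.

Under the last hypothesis, $\bar u\in\mathcal O$. A small ball around $\bar u$ then lies in $\mathcal O$ and has probability tending to one. ∎

### B.3 Proofs for Section 4

*Proof of Theorem 4.* Under (5), the update (2) becomes
$$x_{i,k+1}=(1-\gamma)x_{i,k}+hv_k,\qquad v_{k+1}=\chi_kv_k+hNm_k,$$
with $\chi_k\in[1-\gamma,1]$. Divide all embeddings at step $k$ by $(1-\gamma)^k$, which changes no prediction, and mark the results with a tilde. With $h'=h/(1-\gamma)$,
$$\tilde x_{i,k+1}=\tilde x_{i,k}+h'\tilde v_k,\qquad \tilde v_{k+1}=\frac{\chi_k}{1-\gamma}\tilde v_k+h'N\tilde m_k.$$
By induction, $\tilde m_k$ and $\tilde v_k$ are positive multiples of $e$, and their coefficients are at least $(I+h'J)^k(a,b)$. By (6), $\langle\tilde x_{i,k},e\rangle\ge p_i+\ell D_k(h')$. Fact 1 now gives the first claim.

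For the second claim, let $\Gamma(\xi)=A-1+D_k(\xi)>0$. By Fact 1, CF$(\xi)$ errs exactly when
$$\langle ru,v_{(0)}\rangle+\Gamma(\xi)\|v_{(0)}\|^2\le0.$$
This says that $v_{(0)}$ lies in the closed ball with a diameter joining $0$ to $-ru/\Gamma(\xi)$. Since $\Gamma$ is strictly increasing, these balls are nested and their volumes strictly decrease.

Because $n\ge2$ and the attack is fixed, the conditional law of $v_{(0)}$ has an everywhere positive density. Therefore, for $\xi<h'$,
$$\mathrm{Err}^{\rm adv}_k(u,r)\le\mathrm{Err}^{h'}_k(u,r)<\mathrm{Err}^{\xi}_k(u,r).\qquad∎$$
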